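# Effort Maximization in Asymmetric N-person Contests with Increasing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine effort-maximizing multiplicative biases for the Tullock contest with $n$ heterogeneous players, linear costs, complete information and any exponent $r>1$. The designer may select any Nash equilibrium, pure or mixed. For $1<r<2$, the maximum is attained by an equilibrium in which at most one player randomizes, and this player does so between zero and a single positive effort. Optimal biases are obtained by solving $O(n^2)$ quadratic equations. For $r\ge2$, maximal expected effort is the average of the two highest valuations. The maximum is nondecreasing in $r$, and it can exceed the effort in every pure equilibrium. In contrast to the lottery contest, two active players can be optimal although more are available. For $1<r\le4/3$ we give the exact condition for this.

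JEL Classification: C72, D72

Keywords: Effort maximization, biased contests, increasing returns, mixed equilibria

## 1 Introduction

The organizer of a contest can often weight the efforts of different contestants differently. In the model of Tullock [16], a player with weight $\alpha_i$ and effort $x_i$ then wins with probability proportional to $\alpha_ix_i^r$. The exponent $r$ measures how strongly the outcome responds to effort. We take it as given and ask which weights maximize total effort.

Franke, Kanzow, Leininger and Väh [9] answered this question for $r=1$ and $n$ heterogeneous players. They proved that optimal weights exist, computed them by a finite search, and showed that at least three players are active in the optimum if $n\ge3$. The journal version [10] gives a closed form. Fu and Wu [13] and Deng, Fu and Wu [5] extended the solution to concave technologies, hence to $r\le1$, and to other objectives. The optimally biased all-pay auction, which corresponds to $r=\infty$, is treated in [11, 12].

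For finite $r>1$, the two-player problem was solved by Epstein, Mealem and Nitzan [6] and Ewerhart [8]. For identical players, full extraction of the prize is possible when $r/(r-1)$ is an integer between $2$ and $n$, see Kawamori [14]. To our knowledge, the problem with $r>1$ and more than two heterogeneous players has remained open.

We solve this problem under the convention that the designer selects the equilibrium. Let $v_1\ge\dots\ge v_n$ be the valuations and put $v_{n+1}:=0$. For $1<r<2$, we show that maximal expected total effort is

$$
\max\ \frac{\sum_{j=1}^m v_jq_j(1-q_j)+v_{m+1}\,\sigma(1-\sigma)}{\sigma\,(1+1/r-\sigma)},\qquad \sigma=q_1+\dots+q_m .
$$

The maximum is over $2\le m\le n$ and $q_j\ge1-1/r$ with $1/r\le\sigma\le1$, where $\sigma=1$ if $m=n$. In the corresponding equilibrium, the $m$ strongest players use pure strategies, player $m+1$ enters with some probability, and the others stay out. For $r\ge2$, the maximum is $(v_1+v_2)/2$.

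Mathematically, the difficulty is that payoffs are not concave. Equilibria need not be unique, and mixed equilibria can have infinitely many mass points, see Ewerhart [7]. We follow Fu and Wu [13] in optimizing over winning probabilities instead of weights. In a pure equilibrium, every active player wins with probability at least $1-1/r$, see [4, 15]. A smaller probability requires randomization, as in the two-player equilibria of Wang [17], and the resulting noise lowers the efforts of the rivals. Our main tool is an inequality that bounds this noise from below in all equilibria that matter for the optimum. It is tight for the equilibria described above.

Section 2 introduces the game and constructs a family of equilibria. Section 3 settles the case $r\ge2$ and proves that this family contains an optimum for $1<r<2$. Section 4 computes the optimum and derives consequences. The inequality is proved in the appendix.

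Notation: $N:=\{1,\dots,n\}$, and $\Delta$ is the set of probability vectors on $N$. Throughout,

$$s:=1/r,\qquad \theta:=1-s,$$

so that $r\theta=r-1$. The symbol $\mathbb E[\,\cdot\mid z_i=z]$ means that $z_i$ is fixed at $z$ and the expectation is taken over the other players' strategies.

## 2 The Contest Game with Increasing Returns

Let $n\ge2$ and $r>1$. Player $i$ chooses $x_i\ge0$ and receives

$$
\frac{\alpha_ix_i^r}{\sum_{j\in N}\alpha_jx_j^r}-\beta_ix_i .
$$

As in [9], the payoff at $x=0$ is zero. The weights $\alpha_i$ are positive, and the costs satisfy $0<\beta_1\le\dots\le\beta_n$. Equivalently, player $i$ has unit cost and valuation $v_i:=1/\beta_i$. An *equilibrium* is a Nash equilibrium in independent, possibly mixed, strategies.

It is convenient to let player $i$ choose $z_i:=\alpha_ix_i^r$ at cost $c_iz_i^s$, where $c_i:=\beta_i\alpha_i^{-s}$. Given an equilibrium, put

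$$
Z:=\sum_j z_j,\qquad p_i:=\frac{z_i}{Z},\qquad P_i:=\mathbb E p_i,\qquad e_i:=\beta_i\,\mathbb E x_i,\qquad u_i:=P_i-e_i .
$$

Player $i$ is *active* if $P_i>0$. Expected total effort is $F:=\sum_i v_ie_i$.

**Lemma 2.1** *In every equilibrium, the strategies have bounded supports, $Z>0$ almost surely, and $u_i\ge0$. Moreover:*

(a) *Let $z$ be a positive point of the support of $z_i$, or an atom at zero, and let $e:=c_iz^s$. Then*

$$
\mathbb E[p_i\mid z_i=z]=u_i+e,\qquad \mathbb E[p_i(1-p_i)\mid z_i=z]=se,\qquad \mathbb E[p_i^2\mid z_i=z]=u_i+\theta e .
$$

(b) *We have $e_i=r\,\mathbb E[p_i(1-p_i)]\le r/4$ and $\mathbb E p_i^2=\theta P_i+su_i\ge\theta P_i$.*

**Proof.** Zero effort yields zero, so $u_i\ge0$ and $c_iz_i^s\le1$ almost surely. If all players had an atom at zero, then $u_i=0$, whereas a small positive effort would yield a positive payoff. Hence $Z>0$ almost surely.

The expected payoff of player $i$ is a smooth function of $z>0$. It is at most $u_i$, with equality almost surely and therefore at all positive points of the support. This gives the first identity in (a). The second is the first-order condition, since $z_i\,\partial p_i/\partial z_i=p_i(1-p_i)$. The third is their difference. At an atom at zero, all terms vanish. Taking expectations gives (b). □

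For the rest of this section, let $1<r<2$, so that $0<\theta<1/2<s$. A *configuration* is a vector $q=(q_1,\dots,q_m)$ with $2\le m\le n$ such that

$$
q_j\ge\theta\ \text{ for all } j,\qquad \sigma:=\sum_{j=1}^m q_j\in[s,1],\qquad \sigma=1\ \text{ if } m=n .
$$

With $v_{n+1}:=0$, its value is

$$
h(q):=\frac{\sum_{j=1}^m v_jq_j(1-q_j)+v_{m+1}\sigma(1-\sigma)}{\sigma(1+s-\sigma)} .
$$

We also use the quantities

$$
\delta:=\frac{1-\sigma}{1+s-\sigma},\qquad k(\delta):=\frac{1-2\delta+\theta\delta}{(1-\delta)^2}. \tag{1}
$$

The map $\sigma\mapsto\delta$ is a bijection from $[s,1]$ onto $[0,\theta]$. Direct calculation gives

$$
k(\delta)(1-\delta)=\sigma,\qquad k(\delta)=\frac{\sigma(1+s-\sigma)}{s}=1+\frac{(1-\sigma)(\sigma-s)}{s}. \tag{2}
$$

The next result shows that the value of every configuration can be realized.

**Theorem 2.2** *Let $1<r<2$ and let $q$ be a configuration. Define*

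$$
x_j^*:=\frac{v_jq_j(1-q_j)}{\sigma(1+s-\sigma)},\quad \alpha_j:=\frac{q_j}{\sigma\,(x_j^*)^r}\quad(j\le m),\qquad \alpha_j:=\frac{r-1}{(\theta v_j)^r}\quad(j>m).
$$

*Then the following is an equilibrium with $F=h(q)$. Each player $j\le m$ exerts $x_j^*$. Player $m+1$, if present, exerts $\theta v_{m+1}$ with probability $\delta/\theta$ and zero otherwise. All other players exert zero.*

*In this equilibrium, $P_j=q_j/k(\delta)$ for $j\le m$, and player $m+1$ wins with probability $\delta$.*

**Proof.** The players $j\le m$ choose $z_j=q_j/\sigma$, and these numbers sum to one.

Against a total of one, a player $j>m$ obtains $z^s\big(z^\theta/(1+z)-c_j\big)$, where $c_j=\theta(r-1)^{-s}$. The bracket is maximal at $z=r-1$, where it vanishes. This choice corresponds to the effort $\theta v_j$ and wins with probability $\theta$. Thus both actions of player $m+1$ are optimal, and $P_{m+1}=e_{m+1}=\delta$. Players $j>m+1$ face a total of at least one, so zero is optimal for them.

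Now let $j\le m$ and write $k=k(\delta)$. We have $p_j=(q_j/\sigma)(1-T)$, where $T=\theta$ with probability $\delta/\theta$ and $T=0$ otherwise. By (1) and (2),

$$\mathbb E p_j=q_j/k,\qquad \mathbb E p_j^2=q_j^2/k .$$

Hence $\mathbb E[p_j(1-p_j)]=s\beta_jx_j^*$, which is the first-order condition. The payoff is $(q_j/k)(1-r(1-q_j))$, and this is nonnegative because $q_j\ge\theta$.

It remains to prove global optimality. The rivals' total $Y$ takes values in $\{A,B\}$, where

$$A:=1-q_j/\sigma\ge\theta,\qquad B:=A+r\theta\le3A .$$

The derivative of the payoff at $z>0$ is $z^{-\theta}(\mu(z)-sc_j)$, where $\mu(z):=z^\theta\,\mathbb E[Y/(z+Y)^2]$. Put $\eta:=\theta/(2-\theta)<1/3$ and $z=\eta\zeta$. Then $\mu'(z)$ has the sign of

$$\mathbb E\big[Y(Y-\zeta)/(\eta\zeta+Y)^3\big].$$

We claim that this sign changes exactly once. This is clear if $Y$ is deterministic. Otherwise, it is positive for $\zeta\le A$ and negative for $\zeta\ge B$. In between, it is determined by comparing

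$$\frac{(\zeta-A)(\eta\zeta+B)^3}{(B-\zeta)(\eta\zeta+A)^3}$$

with a constant. The logarithmic derivative of this quotient is

$$
(B-A)\left[\frac1{(\zeta-A)(B-\zeta)}-\frac{3\eta}{(\eta\zeta+A)(\eta\zeta+B)}\right].
$$

It is positive because $(\zeta-A)(B-\zeta)\le(B-A)^2/4\le A^2$. This proves the claim.

So $\mu$ first increases and then decreases, and it tends to zero at both ends. The payoff therefore starts at zero, initially decreases, and has at most two stationary points. A stationary point with nonnegative payoff must be the second one, and it is a global maximizer. Summing the expected efforts gives $h(q)$. □

## 3 Effort Maximization: Existence and Form of a Solution

The designer's problem is to find

$$
V(r):=\sup\{F \mid \alpha\in(0,\infty)^n \text{ and the strategies form an equilibrium for } \alpha\}. \tag{3}
$$

We begin with large exponents, where a short argument suffices.

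**Theorem 3.1** *For every $r>1$, we have $V(r)\le(v_1+v_2)/2$. For $r\ge2$, this bound is attained with the weights $\alpha_i=\beta_i^r$ and two active players.*

**Proof.** By Lemma 2.1,

$$e_i=r\sum_{j\ne i}\mathbb E[p_ip_j]\le r\sum_{j\neq i}\mathbb E[p_j(1-p_j)]=\sum_{j\ne i}e_j .$$

Also $\sum_je_j\le1$. Hence $e_i\le1/2$ for every $i$, and the bound follows.

For $r\ge2$, the two-player Tullock contest with unit prize, unit costs and equal weights has an equilibrium in which both payoffs are zero and both expected efforts are $1/2$. It is pure for $r=2$. For $r>2$, see Baye, Kovenock and de Vries [3] and Alcalde and Dahm [1]. Zero payoffs exclude atoms at zero, so the convention at $x=0$ is irrelevant.

With $\alpha_i=\beta_i^r$, let $\beta_1x_1$ and $\beta_2x_2$ follow these strategies, and let the others exert zero. Any other player has the same cost $z^s$ as player 1 and faces a larger total, so entry is unprofitable. □

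From now on, let $1<r<2$. The configurations form a finite union of compact sets, so $h$ has a maximum $h^*$. The configuration $(1/2,1/2)$ shows that

$$F_2:=\frac r4(v_1+v_2)\le h^* .$$

Our aim is to prove $V(r)=h^*$. We measure the noise in an equilibrium by

$$
\kappa:=\min_{i\text{ active}}\frac{\mathbb E p_i^2}{P_i^2}\ \ge 1. \tag{4}
$$

For any number $\kappa\ge1$, put $\gamma:=\theta/\kappa$. For $t\in[0,1]$ and $P\in\Delta$, define

$$
g_\kappa(t):=\min\{t,\ r(t-\kappa t^2)\},\qquad G_\kappa(P):=\sum_i v_i\,g_\kappa(P_i),
$$

$$
d_\kappa(t):=\begin{cases}\dfrac{t(\theta-\kappa t)}{1-2t}, & t\le\gamma,\\[2mm] 0,& t\ge\gamma.\end{cases}
$$

The minimum in $g_\kappa$ is given by the first term for $t\le\gamma$ and by the second for $t\ge\gamma$. By Lemma 2.1, every equilibrium satisfies

$$F\le G_\kappa(P), \tag{5}$$

with $\kappa$ from (4). Note that $G_\kappa$ is nonincreasing in $\kappa$. Since $g_\kappa\le r/4$, we also have $G_\kappa(P)\le F_2$ whenever $P$ has at most two positive coordinates.

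Call a pair $(\kappa,P)\in[1,\infty)\times\Delta$ *admissible* if

$$\sum_i d_\kappa(P_i)\le\kappa-1 .$$

For $0\le\delta\le\gamma$, rearranging terms gives

$$d_\kappa(\delta)\le\kappa-1\iff k(\delta)\le\kappa, \tag{6}$$

and equality on one side is equivalent to equality on the other.

The following result is the central step. It says that players with small winning probabilities impose noise on everyone, and that their contributions add up. The proof is given in the appendix.

**Theorem 3.2** *Let $1<r<2$. Consider an equilibrium with $\sum_ie_i>r/2$ and $\kappa\le1+s/8$, where $\kappa$ is given by (4). Let $R$ be a set of players with $P_j<\gamma$ and $P_j\le2/5$ for all $j\in R$. Then*

$$\sum_{j\in R}d_\kappa(P_j)\le\kappa-1 .$$

To exploit this inequality, we need two lemmas on the function $G_\kappa$. If $i<j$ and $P_i,P_j\in(0,\gamma)$, then *merging* these coordinates means replacing $P_i$ by $\min\{\gamma,P_i+P_j\}$ and $P_j$ by the remainder of their sum.

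**Lemma 3.3** *Merging does not decrease $G_\kappa(P)$ and does not increase $\sum_id_\kappa(P_i)$. After finitely many steps, at most one coordinate lies in $(0,\gamma)$.*

**Proof.** The first claim holds because $v_i\ge v_j$ and $g_\kappa(t)=t$ on $[0,\gamma]$. On this interval,

$$d_\kappa''(t)=\frac{2(2\theta-\kappa)}{(1-2t)^3}<0 .$$

Merging preserves the sum of the two coordinates and increases their distance, which gives the second claim. Each step reduces the number of coordinates in $(0,\gamma)$. □

**Lemma 3.4** *Let $\kappa\ge1$ and $P\in\Delta$. Then $G_\kappa(P)\le h^*$ in each of the following cases:*

(a) *$(\kappa,P)$ is admissible.*

(b) *$\kappa\ge1+s/8$.*

**Proof.** (a) The function $d_\kappa(t)$ is jointly continuous. Hence the admissible pairs whose first component is at most the given $\kappa$ form a compact set. Replace $(\kappa,P)$ by a maximizer of $G$ on this set whose first component is least. By Lemma 3.3, we may assume that at most one coordinate lies in $(0,\gamma)$. Call it $\delta$, and put $\delta=0$ if there is none.

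If $d_\kappa(\delta)<\kappa-1$, we could lower $\kappa$ slightly without losing admissibility or decreasing $G$. Therefore $\kappa=k(\delta)$ by (6).

Let $m$ be the number of coordinates that are at least $\gamma$. If $m\le1$, then $G_\kappa(P)\le F_2$. Otherwise, put $q_j:=\kappa P_j\ge\theta$ for these coordinates. Their sum is $k(\delta)(1-\delta)\in[s,1]$, and $\delta=0$ if $m=n$. So they form a configuration $q$. Since $m\ge2$, each $q_j$ lies in $[\theta,1-\theta]$, and thus

$$g_\kappa(P_j)=rq_j(1-q_j)/\kappa\ge\gamma>\delta .$$

Consequently, sorting the coordinates by decreasing $g_\kappa$-value puts these $m$ coordinates first and $\delta$ next. Sorting does not decrease $G_\kappa$. By (1) and (2), the resulting value is $h(q)\le h^*$.

(b) Merge, and define $\delta$ and $m$ as before. Again we may assume $m\ge2$, so that $\kappa(1-\delta)\ge2\theta$. By (a) and (6), it suffices to show $k(\delta)\le\kappa$.

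Suppose that $k(\delta)>\kappa$. Then $\sigma:=k(\delta)(1-\delta)\ge2\theta$. The nonnegative numbers $2(1-\sigma)$ and $\sigma-s$ therefore have sum at most $s$, so their product is at most $s^2/4$. Now (2) gives $k(\delta)\le1+s/8\le\kappa$, a contradiction. □

We can now prove the main result.

**Theorem 3.5** *Let $n\ge2$ and $1<r<2$. Then $V(r)=h^*$. The supremum in (3) is attained by the weights and the equilibrium that Theorem 2.2 assigns to any maximizer of $h$.*

**Proof.** By Theorem 2.2, we only have to show $F\le h^*$ for an arbitrary equilibrium. If $\sum_ie_i\le r/2$, then $F\le F_2$, because $e_i\le r/4$ for all $i$. If $\kappa\ge1+s/8$, we use (5) and Lemma 3.4 (b). In all other cases, Theorem 3.2 is available.

If no player has $2/5<P_j<\gamma$, that theorem shows that $(\kappa,P)$ is admissible. The claim then follows from (5) and Lemma 3.4 (a).

Suppose finally that $2/5<P_l<\gamma$ for some player $l$. A player $o$ who attains the minimum in (4) has $P_o\ge\gamma$ by Lemma 2.1 (b). Hence the players in $R:=N\setminus\{o,l\}$ have total winning probability $T<1/5$. The function $d_\kappa$ is concave on $[0,\gamma]$ and vanishes at zero. Together with Theorem 3.2, this gives

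$$d_\kappa(T)\le\sum_{j\in R}d_\kappa(P_j)\le\kappa-1,$$

that is, $k(T)\le\kappa$.

Now merge. The resulting vector either has at most two positive coordinates, in which case $F\le F_2$, or has the positive coordinates $P_o$, $\gamma$ and $\delta=P_l+T-\gamma<T$. We have

$$k'(t)=\frac{\theta-(2-\theta)t}{(1-t)^3}.$$

Since $\theta>2/5$, the function $k$ is increasing on $[0,1/4]$, and so $k(\delta)\le k(T)\le\kappa$. The merged vector is therefore admissible, and Lemmas 3.3 and 3.4 (a) complete the proof. □

## 4 Effort Maximization: Computation and Consequences

We first reduce the maximization of $h$ to problems in one variable. Let $1<r<2$. For $2\le m\le n$ and $1\le\ell\le m$, put

$$
B_\ell:=\sum_{j\le\ell}\beta_j,\qquad \lambda:=\frac{\ell+2(m-\ell)\theta-2\sigma}{B_\ell}.
$$

Let $I_{\ell m}$ be the possibly empty interval of all $\sigma\in[s,1]$ with $\lambda\beta_\ell\le1-2\theta$, subject to $\sigma=1$ if $m=n$. For $\sigma\in I_{\ell m}$, the numbers

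$$
q_j=\tfrac12(1-\lambda\beta_j)\quad(j\le\ell),\qquad q_j=\theta\quad(\ell<j\le m) \tag{7}
$$

form a configuration with value

$$
h_{\ell m}(\sigma)=\frac{\frac14\Big(\sum_{j\le\ell}v_j-\lambda^2B_\ell\Big)+\theta s\sum_{\ell<j\le m}v_j+v_{m+1}\sigma(1-\sigma)}{\sigma(1+s-\sigma)} .
$$

**Proposition 4.1** *Every maximizer of $h$ has the form (7) with $\sigma\in I_{\ell m}$, and it satisfies $q_j\le1/2$ for all $j$.*

**Proof.** For fixed $m$ and $\sigma$, the problem is a strictly concave quadratic program. Its optimality conditions give $q_j=\max\{\theta,(1-\lambda\beta_j)/2\}$ for some multiplier $\lambda$. A negative multiplier would imply $\sigma>m/2\ge1$, so $\lambda\ge0$. Let $\ell$ be the last index with $q_\ell>\theta$. If there is none, take $\ell=1$ and $\lambda=(1-2\theta)/\beta_1$. The equation $\sum_jq_j=\sigma$ yields the stated formula for $\lambda$. □

Each $h_{\ell m}$ is a quotient of polynomials of degree at most two. The numerator of its derivative also has degree at most two, because the cubic terms cancel. The following procedure therefore solves (3) by means of $O(n^2)$ quadratic equations.

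**Algorithm 4.2**

(S.1) For each nonempty $I_{\ell m}$, evaluate $h_{\ell m}$ at the endpoints and, unless it is constant, at its at most two interior stationary points.

(S.2) Choose a candidate with the largest value. Compute $q$ from (7) and the weights from Theorem 2.2.

Formally setting $r=1$, $\sigma=1$ and $\ell=m$ in $h_{\ell m}$ gives $\frac14\big(\sum_{j\le m}v_j-(m-2)^2/B_m\big)$, which is the expression in [9, Theorem 4.3]. For $r=1$, a third player is always worth activating [9, Theorem 4.9]. With increasing returns, this depends on that player's cost.

**Theorem 4.3** *Let $n\ge3$ and $1<r<2$.*

(a) *If $(r-1)\beta_3\ge\beta_1+\beta_2$, then $V(r)=r(v_1+v_2)/4$, and two active players suffice.*

(b) *Suppose that $(r-1)\beta_3<\beta_1+\beta_2$, and that $r\le4/3$ or $\beta_1=\beta_2$. Then every solution of (3) has at least three active players.*

**Proof.** Put $H:=1/(\beta_1+\beta_2)$.

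(a) In any equilibrium, let $T:=1-p_1-p_2$. The Cauchy–Schwarz inequality gives

$$\sum_{j\le2}v_jp_j(1-p_j)=\frac{v_1+v_2}4-\sum_{j\le2}v_j\Big(\frac12-p_j\Big)^2\le\frac{v_1+v_2}4-HT^2 .$$

By Lemma 2.1, $\mathbb ET^2\ge\sum_{j\ge3}\mathbb Ep_j^2\ge\theta\,\mathbb ET$ and $\sum_{j\ge3}v_je_j\le v_3\,\mathbb ET$. Hence

$$F\le F_2+\big(v_3-(r-1)H\big)\,\mathbb ET\le F_2 .$$

The configuration $(1/2,1/2)$ attains this value.

(b) With at most two active players, $F\le F_2$. Consider $q_j=1/2-tH\beta_j$ for $j=1,2$, so that $\sigma=1-t$. This is a configuration if $r\le4/3$ and $t=\theta$. It is also one if $\beta_1=\beta_2$ and $0<t\le\min\{\theta,1-2\theta\}$. In both cases, substitution gives

$$
h(q)=F_2+\frac{t}{s+t}\big(v_3-(r-1)H\big)>F_2. \tag{8}
$$

□

The next example shows that the randomizing player cannot be dispensed with.

**Example 4.4** Let $n\ge3$, $3/2<r<2$, $v_1=v_2=1$ and $v_3>(r-1)/2$. In a pure equilibrium, every active player has $p_i\ge\theta>1/3$ by Lemma 2.1 (b). So at most two players are active, and $F\le r/2$ for all weights.

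Every configuration has $m=2$, and $q_1=q_2$ is optimal for given $\sigma$. By (8), the best choice is $t=1-2\theta$. Therefore

$$V(r)=\frac{1+(2-r)v_3}{3-r}>\frac r2 .$$

For $r=7/4$ and $v_3=1/2$, the two strong players exert $2/5$ each, and the third exerts $3/14$ with probability $7/15$. Expected total effort is $9/10$, compared with $7/8$ in the best pure equilibrium. ◇

For two players, maximal effort is nondecreasing in the exponent, see Ewerhart [8]. With more players, a larger exponent also makes participation harder to sustain. The ranking nevertheless survives.

**Theorem 4.5** *For every $n\ge2$, the function $V$ is continuous and nondecreasing on $(1,\infty)$.*

**Proof.** By Theorem 3.1 and the bound $V(r)\ge F_2$ for $r<2$, it suffices to treat $1<r<2$. We use $\theta$ as the variable, so that $dr/d\theta=r^2$. For $P\in\Delta$ and $R\subseteq\{j\mid P_j<1/2\}$, put

$$X_R:=\sum_{j\in R}\frac{P_j}{1-2P_j},\qquad D_R:=\sum_{j\in R}\frac{P_j^2}{1-2P_j}.$$

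Then $\sum_jd_\kappa(P_j)=\max_R(\theta X_R-\kappa D_R)$. Thus $(\kappa,P)$ is admissible exactly when

$$\kappa\ge\kappa_P(\theta):=\max_R\frac{1+\theta X_R}{1+D_R}.$$

A set $R$ attaining this maximum also maximizes $\theta X_R-\kappa_PD_R$, so its members satisfy $P_j\le\theta$. Hence $D_R\le\theta X_R$. Since $X_R-2D_R\le1$, we obtain $sX_R\le X_R-D_R\le1+D_R$. The piecewise linear function $\kappa_P$ therefore has right derivative in $[0,r]$.

Let $P^*$ be the vector of winning probabilities in an optimal equilibrium from Theorem 2.2. We have

$$\theta-\delta k(\delta)=\frac{(\theta-\delta)(1-2\delta)}{(1-\delta)^2}\ge0 .$$

It follows that $(k(\delta),P^*)$ is admissible and has value $h^*$. By Lemma 3.4 (a),

$$V=\max_{P\in\Delta}G_{\kappa_P(\theta)}(P),$$

and $P^*$ is a maximizer. The functions under the maximum are locally Lipschitz in $\theta$, uniformly in $P$, so $V$ is continuous.

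Now hold $P=P^*$ fixed. Proposition 4.1 and $\delta k(\delta)\le\theta$ give $P_j\le\kappa_PP_j\le1/2$ for all $j$. The right derivative of $r(P_j-\kappa_PP_j^2)$ is thus at least

$$r^2P_j(1-\kappa_PP_j-P_j)\ge0 .$$

So the continuous function $V$ has a nonnegative lower right Dini derivative everywhere, and it is nondecreasing. □

## 5 Final Remarks

Together with the known results for $r\le1$, Theorems 3.1 and 3.5 give the maximal effort of a multiplicatively biased Tullock contest for every exponent, every number of players and all linear costs. The upper bounds hold for all equilibria. Attainment refers to the equilibrium that the designer selects. We do not claim that it is the only equilibrium under the optimal weights, and the problem of a designer who expects the least favorable equilibrium is not addressed here. The condition for a third active player in Theorem 4.3 is shown to be exact only for $r\le4/3$ or $\beta_1=\beta_2$. In the remaining cases with $1<r<2$, one can decide the question by comparing the output of Algorithm 4.2 with $F_2$.

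## A Proof of Theorem 3.2

Throughout, $1<r<2$. Fix an equilibrium and a player $o$ who attains the minimum in (4). Write $P:=P_o$, $u:=u_o$ and $\mathbb E_z:=\mathbb E[\,\cdot\mid z_o=z]$. Let $z^*>0$ be the largest point of the support of $z_o$, and let $e^*:=c_o(z^*)^s$.

We will write the desired inequality as $\mathbb ES\ge0$ and verify it conditionally on each action of player $o$. The first lemma handles the action $z^*$. Its proof uses the familiar representation of a Tullock contest as a race of exponential clocks, cf. [2].

**Lemma A.1** *Let $z>0$. For $j\ne o$, let $W_j:=p_j-\tau_jp_o$, where the constants $\tau_j$ are such that $\mathbb E_zW_j\le0$. Then*

$$\mathbb E_z[p_oW_j]\le0\qquad\text{and}\qquad\mathbb E_z[W_iW_j]\ge0\quad(i\ne j;\ i,j\ne o).$$

**Proof.** For $t>0$, put

$$L(t):=\mathbb E_z\exp(-tZ),\qquad f_j(t):=\frac{\mathbb E[z_j\exp(-tz_j)]}{\mathbb E[\exp(-tz_j)]}-\tau_jz .$$

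The functions $f_j$ are bounded. They are nonincreasing, since $-f_j'$ is a variance under an exponentially tilted distribution. Also $L(t)\le\exp(-tz)$, so all integrals below, taken over $(0,\infty)$, are finite.

Using $Z^{-1}=\int\exp(-tZ)\,dt$, $Z^{-2}=\int t\exp(-tZ)\,dt$ and independence, we obtain

$$
\mathbb E_zW_j=\int f_jL,\qquad \mathbb E_z[p_oW_j]=z\int tf_jL,\qquad \mathbb E_z[W_iW_j]=\int tf_if_jL .
$$

Chebyshev's integral inequality for monotone functions, applied with the measure $L\,dt$, gives

$$\int tf_jL\cdot\int L\le\int tL\cdot\int f_jL\le0 .$$

Applied with the measure $tL\,dt$, it then gives

$$\int tf_if_jL\cdot\int tL\ge\int tf_iL\cdot\int tf_jL\ge0 .$$

□

The second lemma restricts the other positive actions of player $o$.

**Lemma A.2** *Let $z'\in(0,z^*)$ belong to the support of $z_o$, and let $e':=c_o(z')^s$. Then*

$$e^*+se'\le\theta(1-u).$$

**Proof.** Put $w:=e'/e^*\in(0,1)$, so that $z'=w^rz^*$. We first show that

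$$
\frac1{1-w^r}\le\frac s{1-w}+\frac\theta{1+w}. \tag{9}
$$

With $\rho:=s-\theta\in(0,1)$, this is equivalent to $w^{r-1}\le(\rho+w)/(1+\rho w)$. Both sides of the latter inequality equal one at $w=1$. The elasticity of its right-hand side is

$$\frac{1-\rho^2}{1+\rho^2+\rho(w+1/w)}\le\frac{1-\rho}{1+\rho}=r-1 .$$

So the quotient of the right-hand and left-hand sides is nonincreasing in $w$, which proves (9).

By Lemma 2.1 (a), $\mathbb E_{z^*}[p_o(1-p_o)]=se^*>0$. We may therefore define

$$\bar p:=\frac{\mathbb E_{z^*}[p_o(1-p_o)]}{\mathbb E_{z^*}[1-p_o]}=\frac{se^*}{1-u-e^*}.$$

Jensen's inequality, under the probability measure with density proportional to $1-p_o$, yields

$$
1-u-e'=\mathbb E_{z'}[1-p_o]=\mathbb E_{z^*}\left[\frac{1-p_o}{1-(1-w^r)p_o}\right]\ge\frac{1-u-e^*}{1-(1-w^r)\bar p}.
$$

Subtract $1-u-e^*$ and divide by $e^*$. This gives

$$1-w\ge\frac{s}{(1-w^r)^{-1}-\bar p}.$$

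By (9), it follows that $\bar p\le\theta/(1+w)$. Hence $s(e^*+e')\le\theta(1-u-e^*)$, which is the claim. □

**Proof of Theorem 3.2.** Lemma 2.1 (b) gives $P\ge\gamma$, so $o\notin R$. Put

$$
b_j:=\frac1{1-2P_j}\quad(j\in R),\qquad b_j:=1\quad(j\notin R),\qquad D:=\sum_{j\in R}b_jP_j^2 .
$$

*Step 1: $D\le1$.* If $j\in R$ and $P_j\le1/3$, then $b_jP_j^2\le P_j$. This proves the claim unless some member of $R$ has winning probability $t\in(1/3,2/5]$. In that case $P>t$, so the other members have total probability at most $1-2t<1/3$. Therefore

$$D\le\frac{t^2}{1-2t}+1-2t\le1,$$

where the last inequality is equivalent to $t\le2/5$.

*Step 2: Reformulation.* Let $y:=p_o/P$ and

$$S:=(1+D)(1-y)^2-\sum_{j\in R}b_j(p_j-P_j)^2 .$$

Since $\mathbb E(1-y)^2=\kappa-1$ and $\mathbb Ep_j^2\ge\theta P_j$, we have

$$
\mathbb ES=\kappa-1-\sum_{j\in R}b_j\big(\mathbb Ep_j^2-\kappa P_j^2\big)\le\kappa-1-\sum_{j\in R}d_\kappa(P_j).
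$$

It thus suffices to prove $\mathbb E_zS\ge0$ for almost every action $z$ of player $o$.

*Step 3: The actions $0$ and $z^*$.* For $j\ne o$, put $U_j:=p_j-P_jy$. Then

$$\sum_{j\ne o}U_j=1-y,\qquad p_j-P_j=U_j-P_j(1-y).$$

Expanding the squares and using $1+2b_jP_j=b_j$ for $j\in R$, we get

$$
S=\sum_{j\notin R\cup\{o\}}U_j^2+\sum_{j\ne o}\ \sum_{i\ne o,j}b_jU_iU_j. \tag{10}
$$

If $z_o$ has an atom at zero, then $U_j=p_j\ge0$ on that event, and so $S\ge0$ there.

Since $z_o\le z^*$ almost surely, we have $\mathbb E_{z^*}p_j\le P_j$ for $j\ne o$, and $\mathbb E_{z^*}p_o\ge P$. Hence $\mathbb E_{z^*}U_j\le0$. Lemma A.1 and (10) now give $\mathbb E_{z^*}S\ge0$.

*Step 4: Comparison of the remaining actions with $z^*$.* Let $z'\in(0,z^*)$ be in the support, with cost $e'$. We will show that $\mathbb E_{z'}S\ge\mathbb E_{z^*}S$. For $j\in R$,

$$b_j(p_j^2-2P_jp_j)=p_j-b_jp_j(1-p_j).$$

Inserting this into the definition of $S$ gives

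$$
S=p_o+p_o(1-p_o)-(1+D)\,y(2-y)+\sum_{j\in R}(b_j-1)p_op_j+\Psi, \tag{11}
$$

where

$$\Psi:=\sum_{j\notin R\cup\{o\}}p_j(1-p_o)+\sum_{j\in R}b_jp_j(1-p_o-p_j).$$

The variable $\Psi$ is a nonnegative combination of products $p_ip_j$ with $i,j\ne o$. It is therefore nonincreasing in $z_o$.

By Lemma 2.1 (a), at an action with cost $e$, the first three terms of (11) have conditional expectation

$$\text{const}-Me,\qquad M:=(1+D)\frac{2P-\theta}{P^2}-1-s .$$

Next, apply Lemma A.1 at $z^*$ with $\tau_j=P_j/(u+e^*)$. Since $u+e^*\ge P$, we obtain

$$\mathbb E_{z^*}[p_op_j]\le P_j\,\frac{u+\theta e^*}{u+e^*}\le P_j(\theta+\xi),\qquad \xi:=\frac{su}{P}.$$

Finally, $\mathbb E_{z'}[p_op_j]\ge0$ and $\sum_{j\in R}(b_j-1)P_j=2D$. Altogether,

$$
\mathbb E_{z'}S-\mathbb E_{z^*}S\ge M(e^*-e')-2D(\theta+\xi). \tag{12}
$$

*Step 5: The right-hand side of (12) is nonnegative.* Lemma A.2 gives $e_o\le e^*\le\theta(1-u)$. As $u=P-e_o$, this implies $e_o\le(r-1)(1-P)$, and hence $\sum_ie_i\le r(1-P)$. The hypothesis $\sum_ie_i>r/2$ therefore forces $P<1/2$.

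Put

$$\omega:=\frac{\theta(1-u)-e_o}{P}\ge0,\qquad \chi:=\xi-\omega .$$

From $P=u+e_o$ we get $\theta/P=1-\chi$. Lemma 2.1 (b) and $P<1/2$ then yield

$$\kappa=\frac\theta P+\frac\xi P\ge1-\chi+2\xi=1+\xi+\omega .$$

Consequently, $|\chi|\le\xi+\omega\le s/8$.

We have $e^*\ge e_o=P(1-r\xi)$, while Lemma A.2 gives $e'\le r\omega P$. Thus

$$e^*-e'\ge P\big(1-r(\xi+\omega)\big)\ge\tfrac78P. \tag{13}$$

Furthermore, $(1+s)P=(1-s^2)/(1-\chi)$ and $s^2-\chi^2\ge\frac{63}{64}s^2\ge\frac{63}{256}$. Using $1/(1-\chi)\ge1+\chi$ and Step 1, we find

$$
MP=D(1+\chi)+\frac{s^2-\chi^2}{1-\chi}\ge(1+\chi)\Big(D+\frac{63}{256}\Big)\ge\frac{319}{256}(1+\chi)D. \tag{14}
$$

Since $\frac78\cdot\frac{319}{256}>1.09$, the estimates (13) and (14) imply

$$M(e^*-e')\ge1.09\,(1+\chi)D .$$

On the other hand, $s>1/2$ and $\chi\ge-1/8$ give

$$2(\theta+\xi)=2\theta+(\xi+\omega)+\chi\le2-\tfrac{15}8s+\chi\le\tfrac{17}{16}+\chi\le1.09\,(1+\chi).$$

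So the right-hand side of (12) is nonnegative. Together with Step 3, this shows that $\mathbb E_zS\ge0$ for almost every action of player $o$, and Step 2 completes the proof. □
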